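# The Cost of Grover-Compatible Intersection Search: A One-Third Law for Many Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how often each oracle must be called when the intersection of $r$ marked sets is searched using only the individual oracle phase gates and the diffusion gate. Let $q$ be the fraction of solutions and $\kappa_j$ the price of oracle $j$. For an ordering of the oracles, let $p_j$ be the fraction of items first rejected by oracle $j$. We prove that on every instance the cheapest circuit costs
$$q^{-1/2}\min_{\text{orderings}}\Big(\sum_j(\kappa_j^2p_j)^{1/3}\Big)^{3/2},$$
up to a factor $r^{o(1)}$ and an additive term depending only on $r$ and the prices. The sets may be large and may overlap arbitrarily, and no logarithm of the database size is lost. The lower bound comes from an inequality with a sharp constant. The upper bound converts linear combinations with bounded partial sums into exact circuits without ancillas.

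## 1. Introduction

Grover's algorithm finds one of $M$ marked items among $N$ with about $\frac\pi4\sqrt{N/M}$ oracle calls [3], which is optimal [4]. Lai et al. [2] recover the quadratic speedup by Riemannian gradient ascent, using retractions built from oracle and diffusion gates. Li et al. [1, Appendix A] explore the same gate model with several commuting oracles. They exclude the phase gate of the intersection, reduce the dynamics to joint membership patterns, and observe $\sqrt N$ scaling numerically for two oracles.

Several other works search an intersection with separate oracles. Tulsi [6] treats two sets. Kimmel, Lin and Lin [7] determine the optimal cost for two nested sets whose oracles have different prices. Dong, Li and Ma [8] allow $r$ sets, provided their union has size $m$ with $N>(m+M)^2/M$. If one oracle is cheap, they call the others $O(rm/M)$ times in expectation. Mao, Zhang and Li [9] instead assemble an intersection oracle.

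Related work concerns nested amplitude amplification [5, 10]. Applied to one oracle after another, it stays within the gate model, but its rounding losses can grow exponentially with $r$. Low and Su [11] optimize variable-time amplification and obtain an $\ell_{2/3}$ quasinorm of the stage costs. This is the closest precedent for our formula. Their result concerns nested algorithms in which flag registers record the outcomes of earlier tests.

We ask the following question about the model of [1]. *Given the pattern weights and a price for each oracle, what does the cheapest Grover-compatible circuit cost?* The answer has three parts.

1. **A sharp lower bound.** One inequality constrains the call counts of every circuit, whatever its gate order and angles (Theorem 1). Its constant cannot be improved (Proposition 2).
2. **Exact synthesis without ancillas.** A five-factor product lets a circuit add up a linear combination one term at a time (Theorem 4). We construct combinations whose partial sums stay small (Proposition 6).
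3. **Instance-optimal cost.** The bounds match up to $r^{o(1)}$ for arbitrary weights and prices, and up to a constant if each item violates boundedly many constraints (Theorem 7). Proposition 8 gives the one-third law.

Table 1 records the earlier ideas used in the proofs.

*Table 1. Sources of ideas.*

| Statement | Earlier idea |
|---|---|
| Theorem 1 | Pattern reduction [1] and the cubic error law of scalar quantization [12] |
| Lemma 3, Theorem 4 | Short alternating products [2] and exact amplification by reducing the angle [5] |
| Lemma 5, Proposition 6 | Concatenated decoupling [13] and subsampling at geometric densities [14] |
| Proposition 8 | The optimization in [11] and priority sampling [15] |

Section 2 fixes the model. Section 3 proves the lower bound and Section 4 constructs the circuits. Section 5 combines the two, and Section 6 concludes.

## 2. Preliminaries for multi-oracle search

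**Patterns.** Let $H_1,\dots,H_r$ be commuting orthogonal projectors on $\mathbb C^N$, and let $|\psi_0\rangle$ be a unit vector with projector $\psi_0$. We label a pattern by the set $b\subseteq[r]$ of *violated* constraints:
$$E_b=\prod_{j\in b}(I-H_j)\prod_{j\notin b}H_j,\qquad w_b=\operatorname{Tr}(E_b\psi_0),\qquad q=w_\emptyset\in(0,1).$$

**Circuits.** A Grover-compatible circuit $U$ is a finite product of gates
$$O_j(\theta)=e^{i\theta(I-H_j)},\qquad D(\beta)=e^{i\beta\psi_0}.$$
Up to global phases these are the gates of [1]. The angles may depend on the weights $w_b$. The success probability is $\|E_\emptyset U|\psi_0\rangle\|^2$.

**Cost.** Fix prices $\kappa_j>0$ and put $\kappa_{\rm tot}=\sum_j\kappa_j$. A circuit with $n_j$ gates of oracle $j$ costs $\kappa\cdot n$. Adjacent diffusion gates merge, so at most $1+\sum_jn_j$ of them are needed. Let $\mathrm{Opt}(P)$ be the least cost of succeeding with probability at least $P$.

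**The cost functional.** Write $n(b)=\sum_{j\in b}n_j$ and define
$$\Lambda=\inf_{n\in(0,\infty)^r}\ (\kappa\cdot n)\Big(\sum_{b\ne\emptyset}\frac{w_b}{n(b)^2}\Big)^{1/2}.\tag{1}$$
The expression is invariant under scaling of $n$. Let $\Lambda_\delta\le\Lambda$ be the least value of (1) obtainable by omitting from the sum patterns of total weight at most $\delta q$.

## 3. Lower bounds from pattern amplitudes

### 3.1. A joint constraint on the call counts

Diffusion moves all pattern amplitudes by the same amount. A pattern therefore travels with the solution until an oracle that rejects it is called. Since the state has norm one, heavy patterns must be interrupted often.

**Theorem 1 (Call-count inequality).** *If a circuit has $n_j$ gates of oracle $j$ and success probability $\sin^2\vartheta$, where $0<\vartheta\le\pi/2$, then*
$$\vartheta^2\sum_{b\neq\emptyset}\frac{w_b}{(2n(b)+1)^2}\le 3q.\tag{2}$$

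*Proof.* The state always has the form $\sum_ba_bE_b|\psi_0\rangle$, and initially all $a_b=1$. The gate $O_j(\theta)$ multiplies $a_b$ by $e^{i\theta}$ when $j\in b$. A diffusion gate adds one common number to all $a_b$.

Replace each diffusion gate by the line segment between its input and output, and prepend the segment from $0$ to $|\psi_0\rangle$. The resulting path lies in the unit ball. Along it, $a_\emptyset$ is continuous. The difference $a_\emptyset-a_b$ starts at zero and changes only at the $n(b)$ oracle gates with $j\in b$.

Multiply the path by a phase so that $\sqrt q\,a_\emptyset$ ends at $\sin\vartheta$. For $0<t<\vartheta$, consider the first point where $\sqrt q\operatorname{Re}a_\emptyset=\sin t$. These points occur in the order of $t$. At such a point,
$$\sum_{b\ne\emptyset}w_b|a_b|^2\le\cos^2t,\qquad \sqrt q\operatorname{Re}a_b=\sin t-c_b(t).$$
Here $c_b$ is constant on each of $n(b)+1$ consecutive, possibly empty, intervals and vanishes on the first. Integration gives
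$$\sum_{b\ne\emptyset}w_b\int_0^\vartheta\frac{(\sin t-c_b(t))^2}{\cos^2t}\,dt\le q\vartheta.\tag{3}$$

For an interval $[t_1,t_2]\subset[0,\pi/2)$ of length $\ell>0$, put $T=\tan t_2-\tan t_1$ and $S=\sec t_2-\sec t_1$. Then
$$T=\frac{\sin\ell}{\cos t_1\cos t_2},\qquad T^2-S^2=\frac{2(1-\cos\ell)}{\cos t_1\cos t_2}.$$
Hence, for every real $c$,
$$\int_{t_1}^{t_2}\frac{(\sin t-c)^2}{\cos^2t}\,dt=T-\ell-2cS+c^2T\ge\frac{T^2-S^2}{T}-\ell=2\tan\frac\ell2-\ell\ge\frac{\ell^3}{12}.$$
The final bound extends to $t_2=\pi/2$ by a limit. The first interval, of length $\ell_0$, contributes $\int_0^{\ell_0}\tan^2t\,dt\ge\ell_0^3/3$. By convexity, the integral in (3) is thus at least
$$\frac13\Big(\ell_0^3+2\sum_{i=1}^{n(b)}(\ell_i/2)^3\Big)\ge\frac{\vartheta^3}{3(2n(b)+1)^2}.$$
Substitution into (3) proves (2). ∎

### 3.2. Sharpness through cyclic oracle calls

Suppose each nonsolution violates exactly one constraint. Then $\prod_jO_j(\pi)$ is the reflection about the solution space, and Grover's algorithm uses about $\pi r/(4\sqrt q)$ oracle gates. Diffusing after every single oracle gate saves a factor approaching $\sqrt3$.

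**Proposition 2 (Sharp constant).** *Let $w_{\{j\}}=(1-q)/r$ for all $j$. For fixed $r$ and $q\to0$, there are circuits with success probability tending to one and*
$$n_j=(1+o(1))\frac{\pi}{4\sqrt{3q}}\cdot\frac{\sqrt{r^2+2}}{r}\qquad(j\in[r]).$$
*In particular, the constant $3$ in (2) is the best one valid for all $r$.*

*Proof.* Let $e_0,e_1,\dots,e_r$ be the normalized components of $|\psi_0\rangle$ in the patterns $\emptyset,\{1\},\dots,\{r\}$. Put $u=r^{-1/2}\sum_{j\ge1}e_j$. Let $C$ fix $e_0$ and send $e_j$ to $e_{j+1}$ cyclically for $j\ge 1$. Set $Q=CO_r(\pi)$ and $W=D(\pi)Q$. Since $C$ commutes with $D(\pi)$ and permutes the oracles, $C^{-T}W^T$ is a circuit with $T$ oracle gates in cyclic order.

We have $W=W_0+\sqrt q\,W_1+O(q)$, where
$$W_0=(I-2uu^\dagger)Q,\qquad W_1=-2(e_0u^\dagger+ue_0^\dagger)Q.$$
The vector $v=\sum_{j=1}^r(j-r/2)e_j$ satisfies
$$Qv=v-\sqrt r\,u,\qquad u^\dagger v=\sqrt r/2,\qquad \|v\|^2=r(r^2+2)/12.$$
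Thus $W_0v=v$. A fixed vector $x\perp e_0$ of $W_0$ has $(Q-I)x\in\mathbb Cu$, and $Q-I$ is invertible on $e_0^\perp$ because $Q^r=-I$ there. So the fixed space of $W_0$ is spanned by $e_0$ and $\hat v=v/\|v\|$.

The compression of $W_1$ to this space sends $\hat v\mapsto\mu e_0$ and $e_0\mapsto-\mu\hat v$, where $\mu=\sqrt{12/(r^2+2)}$. By first-order perturbation theory, $W$ has eigenvalues $1\pm i\mu\sqrt q+O(q)$ with eigenvectors tending to $(\hat v\mp ie_0)/\sqrt2$. Therefore $W^T\hat v\to e_0$ for $T=\lfloor\pi/(2\mu\sqrt q)\rfloor$.

It remains to prepare $\hat v$. The matrices $ie_je_j^\dagger$ ($j\ge1$) and $iuu^\dagger$ generate the Lie algebra $\mathfrak u(r)$. So at $q=0$ some finite word in the gates maps $u$ to $\hat v$. The same word maps $|\psi_0\rangle$ to $\hat v+O(\sqrt q)$.

For these circuits, the left side of (2) divided by $q$ tends to $3r^2/(r^2+2)$. ∎

## 4. Circuit synthesis from linear combinations

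### 4.1. Adding one term at a time

The proof of Theorem 1 used only that diffusion adds a multiple of $|\psi_0\rangle$ and that the state stays bounded. We now show that bounded sequences of such additions can be realized by circuits. The state will be a small partial sum plus a large component along the current term. The next lemma moves that component from one term to the next. For a unit vector $\phi$, write $D_\phi(\beta)=e^{i\beta\phi\phi^\dagger}$.

**Lemma 3 (Transfer).** *Let $\phi,\phi'$ be unit vectors with $|\phi^\dagger\phi'|\ge1/\sqrt2$. Let $\|y\|\le1/8$ and $\rho,\rho'>0$, and suppose $x=y+\rho\phi$ and $x'=y+\rho'\phi'$ are unit vectors. Then $x'=D_\phi(\beta_3)D_{\phi'}(\beta_2)D_\phi(\beta_1)x$ for suitable angles.*

*Proof.* If two unit vectors differ by a multiple of $\phi$, some $D_\phi(\beta)$ maps one to the other, and likewise for $\phi'$. It therefore suffices to find $z\in\mathbb C$ for which all vectors in the chain
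$$x\ \to\ y+z\phi\ \to\ x'+z\phi\ \to\ x'$$
have norm one.

The condition $\|y+z\phi\|=1$ defines a circle with center $-\phi^\dagger y$ and radius $R_1=(1-\|y\|^2+|\phi^\dagger y|^2)^{1/2}\in[7/8,1]$. The condition $\|x'+z\phi\|=1$ defines a circle with center $-\phi^\dagger x'$ and radius $R_2=|\phi^\dagger x'|$. The centers are at distance $R_3=\rho'|\phi^\dagger\phi'|\ge7/(8\sqrt2)>9/16$. Hence
$$|R_2-R_3|\le\tfrac18\le R_1\le 1\le2R_3-\tfrac18\le R_2+R_3,$$
and the circles meet. ∎

A *scheme* is a sequence $V_0=I,V_1,\dots,V_m=I$ in which each step multiplies by one oracle gate, together with coefficients $c_s\ge0$. Let $m_j$ be the number of steps using oracle $j$. The partial sums and the *height* of the scheme are
$$y_s=\sum_{i\le s}c_iV_i|\psi_0\rangle,\qquad Y=\max_s\|y_s\|.$$

**Theorem 4 (Exact synthesis).** *Suppose a scheme has $y_m=\Pi|\psi_0\rangle\ne0$ for an orthogonal projector $\Pi$. Then some Grover-compatible circuit maps $|\psi_0\rangle$ to $y_m/\|y_m\|$ using at most $96\,m_jY/\|y_m\|$ gates of oracle $j$, for every $j$.*

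*Proof.* Split each step into two with angles of modulus at most $\pi/2$, and give the new points coefficient zero. Consecutive vectors $\phi_s=V_s|\psi_0\rangle$ then have overlap at least $\cos(\pi/4)$.

Fix $0<\tau\le1/(8Y)$. Let $\rho_s$ be the unique positive number for which $x_s=\tau y_s+\rho_s\phi_s$ is a unit vector. Then $x_0=|\psi_0\rangle$ and
$$x_{s+1}=\tau y_s+(\tau c_{s+1}+\rho_{s+1})\phi_{s+1}.$$
Write $V_{s+1}=V_sO$. By Lemma 3, $x_s$ is mapped to $x_{s+1}$ by the conjugated five-factor product
$$V_s\,D(\beta_3)\,O\,D(\beta_2)\,O^{-1}D(\beta_1)\,V_s^{-1}.$$
In the product over $s$, the conjugations cancel down to one further gate $O^{-1}$ per step. We obtain a circuit $A$ with $6m_j$ gates of oracle $j$ and $A|\psi_0\rangle=\tau\Pi|\psi_0\rangle+\rho|\psi_0\rangle$, where $\rho>0$.

Put $\eta=\|\Pi|\psi_0\rangle\|\le Y$ and $v=\Pi|\psi_0\rangle/\eta$. The angle between $|\psi_0\rangle$ and $v$ is $\Theta=\arccos\eta$, and we may assume $\Theta>0$. Choose
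$$k=\lceil2\pi Y/\eta\rceil\le 8Y/\eta,\qquad \tau=\frac{\sin(\Theta/2k)}{\eta\sin\Theta}\le\frac{\pi}{4k\eta}\le\frac1{8Y}.$$
Then $A|\psi_0\rangle$ lies on the arc from $|\psi_0\rangle$ to $v$, at angle $\Theta/2k$ from $|\psi_0\rangle$. The product of reflections $AD(\pi)A^{-1}D(\pi)$ rotates this plane by $\Theta/k$. Its $k$th power maps $|\psi_0\rangle$ to $v$ and has $12km_j$ gates of oracle $j$. ∎

### 4.2. Nested counting filters

We next need schemes of small height. For $G\subseteq[r]$, an integer $K\ge2$ and an angle $\theta$, define the *filter*
$$F(G,K,\theta)=\frac1K\sum_{k=0}^{K-1}\prod_{j\in G}O_j(k\theta).$$
On pattern $b$ it acts as the scalar $K^{-1}\sum_ke^{ik\theta|b\cap G|}$. It *annihilates* $b$ if this scalar is zero. We use two kinds of filters.

- The *modular filter* $F(G,K,2\pi/K)$ projects onto the patterns with $|b\cap G|\equiv0\pmod K$.
- Let $a=\lceil\log_2(r+1)\rceil$. The *binary filters* $F(G,2,\pi/2^i)$, $0\le i<a$, have product $F(G,2^a,2\pi/2^a)$. Since $2^a>r$, every pattern meeting $G$ is annihilated by one of them.

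Consider a list $F_1,\dots,F_L$ of filters with sets $G_\ell$ and sizes $K_\ell$. Put $T_\ell=K_1\cdots K_\ell$ and $T_0=1$. Set $h(b)=1/T_{\ell-1}$ if $F_\ell$ is the last filter annihilating $b$. If no filter does, we say that $b$ *survives* and set $h(b)=1$.

**Lemma 5 (Nested loops).** *There is a scheme with final sum $F_1\cdots F_L|\psi_0\rangle$ such that*
$$m_j=\sum_{\ell:\,j\in G_\ell}T_\ell,\qquad Y^2\le q+\sum_{b\ne\emptyset}w_bh(b)^2.$$

*Proof.* Expand the product into $T_L$ terms with coefficient $1/T_L$. Visit them in lexicographic order of $(k_1,\dots,k_L)$, and then return to the first term, which is $I$. Intermediate points get coefficient zero. The index $k_\ell$ changes $T_\ell$ times, and each change takes one step for every $j\in G_\ell$.

Suppose $F_\ell$ annihilates $b$. The terms sharing $(k_1,\dots,k_{\ell-1})$ form a consecutive block that sums to zero on $b$ and has total coefficient $1/T_{\ell-1}$. So every partial sum acts on $b$ as a scalar of modulus at most $h(b)$. For surviving patterns this holds because the coefficients sum to one. ∎

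### 4.3. Choosing the filters at random

To match Theorem 1, we want $m_j\approx n_j$ and $h(b)\approx1/n(b)$. The obstacle is that $|b\cap G|$ can be a nonzero multiple of the modulus. Subsampling $G$ makes this unlikely at the level that matters for $b$. Interleaved binary filters limit the damage when it does happen.

**Proposition 6 (Random filters).** *There is $\gamma=\gamma_r$, with $\gamma_r=\exp(O(\sqrt{\log r\log\log r}))$ as $r\to\infty$, for which the following holds. For every $n\in(0,\infty)^r$ there is a random list of filters whose product is a projector and which satisfies, for all $j$ and $b\ne\emptyset$:*

- (a) $\mathbb E\,m_j\le\gamma n_j$;
- (b) $\mathbb E\,h(b)^2\le\gamma^2/n(b)^2$;
- (c) *if $n(b)\ge\gamma$, then $b$ survives with probability at most $((r+1)n(b))^{-2}$.*

*Proof.* **Parameters.** Choose $\varepsilon\in(0,1/2]$ and an even integer $B\ge4$ such that
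$$B^\varepsilon\ge24\lambda,\qquad\text{where }\lambda=\ln\big(2r^2(r+1)^2B^{4a}\big).$$
For large $r$, take $\varepsilon=\sqrt{\ln\ln r/\ln r}$ and the least even $B\ge(\ln r)^{3/\varepsilon}$. Then $\lambda=O(\ln^2r)$ and the condition holds. For the remaining $r$, take $\varepsilon=1/2$ and a large constant $B$. Put $\gamma=\max\{2\lambda r^{2\varepsilon}+2,\ 5B^2\}$, which has the stated growth.

**Construction.** Let $L$ be a positive multiple of $a$ with $B^L\ge r^2\max_jn_j$, and put $x_{j\ell}=(n_j/B^\ell)^{1-\varepsilon}$. Each level $\ell=1,\dots,L$ contributes two consecutive filters.

1. A modular filter with modulus $B/2$ on a random set $S_\ell$. Each $j$ with $x_{j\ell}\ge1/r$ is included independently with probability $\min\{1,\lambda x_{j\ell}\}$. Other indices are omitted.
2. A binary filter with angle $\pi/2^{\ell\bmod a}$ on $S'_\ell=\{j:n_j\ge B^{a\lceil\ell/a\rceil}\}$.

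The set $S'_\ell$ is constant on blocks of $a$ levels, so the total product is a projector. Each level has $B$ terms. Hence a filter of level $\ell$ adds at most $B^\ell$ to $m_j$, and a pattern it annihilates has $h(b)\le B^{1-\ell}$.

**Step counts.** The condition $x_{j\ell}\ge1/r$ implies $B^\ell\le r^2n_j$, and $j\in S'_\ell$ implies $B^\ell\le n_j$. Summing geometric series gives
$$\mathbb E\,m_j\le\lambda n_j\sum_{B^\ell\le r^2n_j}(B^\ell/n_j)^\varepsilon+\sum_{B^\ell\le n_j}B^\ell\le(2\lambda r^{2\varepsilon}+2)n_j.$$
This proves (a).

**A bound that always holds.** Let $\nu=\max_{j\in b}n_j$. We claim that
$$h(b)\le B^{2a}/\nu\le rB^{2a}/n(b).\tag{4}$$
This is trivial if $\nu<B^a$. Otherwise $B^{ag}\le\nu<B^{a(g+1)}$ for an integer $g$ with $1\le g\le L/a$. The set $S'_\ell$ of the $g$th block meets $b$. So $b$ is annihilated at a level $\ell>a(g-1)$, which gives (4).

**A bound that usually holds.** Suppose $n(b)\ge4B$. Put $s_\ell=\sum_{j\in b}x_{j\ell}\ge(n(b)/B^\ell)^{1-\varepsilon}$, so that $s_1\ge2$. Let $\ell$ be the largest integer with $s_\ell\ge2$. Some $x_{j\ell}$ is at least $1/r$, so $\ell\le L$. From $s_{\ell+1}<2$ we get
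$$s_\ell<2B^{1-\varepsilon},\qquad n(b)<4B^{\ell+1}.$$

Let $X=|b\cap S_\ell|$. The omitted indices contribute at most $1$ to $s_\ell$, so $\Pr[X=0]\le e^{-\lambda}$. Also $\mathbb EX\le2\lambda B^{1-\varepsilon}\le B/12$. The Chernoff bound $\Pr[X\ge t]\le2^{-t}$, valid for $t\ge6\,\mathbb EX$, gives $\Pr[X\ge B/2]\le e^{-\lambda}$. Thus, except with probability $2e^{-\lambda}$, level $\ell$ annihilates $b$ and $h(b)\le4B^2/n(b)$.

Together with (4), this yields
$$\mathbb E\,h(b)^2\le\frac{16B^4+2e^{-\lambda}r^2B^{4a}}{n(b)^2}\le\frac{\gamma^2}{n(b)^2}.$$
If $n(b)<4B$, then (b) follows from $h(b)\le1$.

Finally, by (4), survival is possible only if $n(b)\le rB^{2a}$. For $n(b)\ge\gamma$ its probability is therefore at most $2e^{-\lambda}r^2B^{4a}/n(b)^2$. This is (c). ∎

## 5. The instance-optimal cost

### 5.1. Matching bounds

We now feed a near-minimizer of (1) into the construction and compare the outcome with Theorem 1.

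**Theorem 7 (Instance-optimal cost).** *There is $\Gamma_r=\exp(O(\sqrt{\log r\log\log r}))$, depending only on $r$, such that the following hold for all commuting projectors, initial states and prices.*

*(i) For $0<P\le1$,*
$$\frac{\arcsin\sqrt P}{2\sqrt3}\cdot\frac{\Lambda}{\sqrt q}-\frac{\kappa_{\rm tot}}2\ \le\ \mathrm{Opt}(P)\ \le\ \mathrm{Opt}(1)\ \le\ \Gamma_r\Big(\frac\Lambda{\sqrt q}+r\kappa_{\rm tot}\Big).$$

*(ii) For $0<\delta\le1$, there are bounds without additive terms:*
$$\mathrm{Opt}\Big(\frac1{1+\delta}\Big)\ge\frac{\Lambda_\delta}{7\sqrt q},\qquad \mathrm{Opt}\Big(\frac1{1+2\delta}\Big)\le\Gamma_r\frac{\Lambda_\delta}{\sqrt{\delta q}}.$$

*(iii) If $w_b=0$ whenever $|b|>d$, then $\mathrm{Opt}(1)\le Cd^4(\Lambda/\sqrt q+\kappa_{\rm tot})$ for an absolute constant $C$.*

*Proof.* **Lower bounds.** For (i), insert the numbers $n_j+1/2$ into (1) and apply (2), using $2n(b)+1\le2\sum_{j\in b}(n_j+1/2)$.

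For (ii), a pattern with $n(b)=0$ ends with $a_b=a_\emptyset$. Success probability at least $1/(1+\delta)$ therefore forces the nonempty patterns of this kind to have total weight at most $\delta q$. Omit them. All others satisfy $2n(b)+1\le3n(b)$, and $\vartheta\ge\pi/4$. So (2) gives $\Lambda_\delta\le(12\sqrt3/\pi)\sqrt q\,(\kappa\cdot n)\le7\sqrt q\,(\kappa\cdot n)$.

**Upper bound in (i).** Choose and scale $n$ so that
$$\sum_{b\ne\emptyset}\frac{w_b}{n(b)^2}=(r+1)^2q,\qquad \kappa\cdot n\le\frac{2\Lambda}{(r+1)\sqrt q}.$$
Apply Proposition 6 to the numbers $n_j+\gamma$. Prepend the modular filter with set $[r]$ and modulus $r+1$, so that the total product becomes $E_\emptyset$.

The new step counts are $\tilde m_j=(r+1)(m_j+1)$. The new value $\tilde h(b)$ is $1$ if $b$ survived the original list, and $h(b)/(r+1)$ otherwise. Parts (b) and (c) give $\mathbb E\sum_{b\ne\emptyset}w_b\tilde h(b)^2\le(\gamma^2+1)q$.

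By Markov's inequality, there is an outcome in which this sum and $\kappa\cdot\tilde m$ are both at most three times their expectations. Lemma 5 then gives
$$Y=O(\gamma\sqrt q),\qquad \kappa\cdot\tilde m=O(\gamma^2)\big(\Lambda/\sqrt q+r\kappa_{\rm tot}\big).$$
Theorem 4 proves the claim with $\Gamma_r=O(\gamma^3)$.

**Upper bound in (ii).** Let $\sum'$ run over the nonempty patterns retained in $\Lambda_\delta$. If their total weight is zero, the empty circuit suffices. Otherwise choose $n$ with
$${\sum}'\frac{w_b}{n(b)^2}=\frac{\delta q}{3\gamma^2},\qquad \kappa\cdot n=O\Big(\frac{\gamma\Lambda_\delta}{\sqrt{\delta q}}\Big).$$
Proposition 6 and Markov's inequality give a list with $\sum'w_bh(b)^2\le\delta q$ and $\sum_j\kappa_jm_j\le3\gamma\,\kappa\cdot n$. Its product $\Pi\ge E_\emptyset$ satisfies
$$q\le\|\Pi|\psi_0\rangle\|^2\le Y^2\le(1+2\delta)q.$$
The circuit of Theorem 4 has the required cost and succeeds with probability $q/\|\Pi|\psi_0\rangle\|^2\ge1/(1+2\delta)$.

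**Proof of (iii).** Put $B=d+1$. Choose $n$ with $\sum_{b\ne\emptyset}w_b/n(b)^2=q$ and $\kappa\cdot n\le2\Lambda/\sqrt q$, and then add $B$ to each $n_j$. Use modular filters with modulus $B$ on the nonempty sets $G_\ell=\{j:n_j\ge B^\ell\}$, $\ell\ge1$. Then $m_j\le2n_j$.

A nonempty pattern of positive weight is annihilated at level $\lfloor\log_B\max_{j\in b}n_j\rfloor$, so $h(b)\le dB^2/n(b)$. The final sum is $E_\emptyset|\psi_0\rangle$ and $Y=O(d^3\sqrt q)$. Theorem 4 completes the proof. ∎

### 5.2. The one-third law

In (1), a pattern is charged to all the oracles it violates. Charging it only to the first one in a suitable ordering changes the value by at most a logarithm. For an ordering $\sigma$ of $[r]$, let $p_j^\sigma$ be the total weight of the patterns whose first element is $j$, and put
$$\Lambda^\sigma=\Big(\sum_j(\kappa_j^2p_j^\sigma)^{1/3}\Big)^{3/2}.$$

**Proposition 8 (One-third law).** *We have*
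$$\Lambda\le\min_\sigma\Lambda^\sigma\le12(1+\ln r)\Lambda.$$
*If each nonsolution violates exactly one constraint, then $\Lambda=\Lambda^\sigma$ for every $\sigma$.*

*Proof.* Hölder's inequality, with equality approached at $n_j\propto(p_j^\sigma/\kappa_j)^{1/3}$, gives
$$\Lambda^\sigma=\inf_n\,(\kappa\cdot n)\Big(\sum_jp_j^\sigma/n_j^2\Big)^{1/2}.\tag{5}$$
Since $n(b)\ge n_j$ for $j\in b$, the first inequality and the equality case follow.

Conversely, fix $n$. Let $\xi_j$ be independent and uniform on $(0,1)$, and put $n'_j=n_j/\max\{\xi_j,1/r\}$. Then $\mathbb E\,n'_j=(1+\ln r)n_j$. Let $\nu(b)=\max_{j\in b}n'_j$.

For $t\ge1$, the numbers $z_j=tn_j/n(b)$, $j\in b$, sum to $t$, and those below $1/r$ sum to at most $1$. Each remaining index satisfies $n'_j\ge n(b)/t$ with probability $\min\{1,z_j\}$. Hence
$$\Pr[n(b)/\nu(b)>t]\le e^{1-t},\qquad\text{and so}\qquad \mathbb E\,\nu(b)^{-2}\le5/n(b)^2.$$
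By Markov's inequality, some outcome satisfies both $\kappa\cdot n'\le3(1+\ln r)\,\kappa\cdot n$ and $\sum_{b\ne\emptyset}w_b/\nu(b)^2\le15\sum_{b\ne\emptyset}w_b/n(b)^2$. Order the oracles by decreasing $n'_j$ and insert $n'$ into (5). The claim follows because $3\sqrt{15}<12$. ∎

**Example (Equal prices).** For $\kappa_j=1$ we have $\Lambda^\sigma\le r$. Thus $r^{1+o(1)}\sqrt{N/M}$ oracle gates give success probability $2/3$ on every instance. On the instance of Proposition 2, Theorem 7(i) shows that $\Omega(r\sqrt{N/M})$ gates are necessary once $N/M$ exceeds a constant.

**Example (Competing oracles).** Take unit prices, one violation per nonsolution, and $w_{\{j\}}\propto j^{-2}$. Let $q\to0$. If the other oracles were free, oracle $j$ would need only $\Theta(1/(j\sqrt q))$ calls, and these numbers sum to $\Theta(\log r/\sqrt q)$. The true optimum is $\Theta(\sqrt{r/q})$, by Theorem 7(i), (iii) and Proposition 8. By (2), any circuit that calls all oracles equally often needs $\Omega(r/\sqrt q)$ gates. This includes gradient ascent with any retraction that uses the oracles evenly.

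**Example (One cheap oracle).** Suppose oracle $1$ marks $N_1$ items. Take $\kappa_1=\sqrt{M/N}$ and $\kappa_j=r^{-1}\sqrt{M/N_1}$ for $j\ge2$. An ordering that starts with $1$ has $\Lambda^\sigma\le2^{3/2}\sqrt q$. So a single circuit succeeds with probability $2/3$ using $O(\Gamma_r\sqrt{N/M})$ calls to oracle $1$ and $O(\Gamma_r\,r\sqrt{N_1/M})$ calls to all the others. For fixed $r$, this improves the $O(rm/M)$ bound of [8] at least quadratically, and it needs no assumption on the size of the union.

## 6. Conclusion

The cost of Grover-compatible intersection search is governed by the functional $\Lambda$. Up to a logarithm of $r$, this is a one-third power sum of the first-rejection weights. The characterization is uniform in the database size, the overlaps and the prices, and its lower bound has a sharp constant.

The circuits use the pattern weights to compute their angles. The lower bound holds even with this knowledge, but it concerns the gate model of [1] and makes no claim about algorithms with additional workspace. Whether $\Gamma_r$ can be replaced by an absolute constant for arbitrary overlaps remains open.
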